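# Isoperimetry and Sampling for Discontinuous Losses via Random Freezing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that optimizability of a *population* risk by gradient flow implies a Poincaré inequality for the Gibbs measure of the *empirical* risk, even for discontinuous losses such as the 0–1 loss, with a number of samples linear in the dimension $d$. For multi-index models with Gaussian covariates, the Poincaré constant is at most $(1+\varepsilon)/(\beta\lambda_\star)$ once $\beta\ge Cd$ and $d\cdot\mathrm{poly}(\beta/d)\le n\le e^{d/C}$. Here $\lambda_\star$ is the curvature of the population risk near its minimizer. The empirical gradient may vanish almost everywhere, and no local isoperimetry is assumed.

The proof rests on a new perturbation principle. The Holley–Stroock lemma gives dimension-free bounds for perturbations of oscillation $O(1)$. We show that a well-conditioned log-concave measure tolerates oscillation of order $d/\log(en/d)$ when the perturbation is spread over $n\ge d$ generic ridge functions. These functions need only be measurable, and the threshold is optimal up to the logarithm. The proof also yields a Markov chain with constant spectral gap, each step of which is a smooth log-concave sampling problem.

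## 1 Introduction

Many learning procedures output a random parameter from a Gibbs measure $\mu_\beta\propto e^{-\beta\hat F}$, where $\hat F$ is an empirical risk on $\mathbb R^d$ and $\beta$ is the inverse temperature. Examples include PAC-Bayesian and Gibbs posteriors (Catoni, 2007; Jiang and Tanner, 2008) and the exponential mechanism (McSherry and Talwar, 2007). The usual certificate that such a measure has no bottleneck is a Poincaré inequality (PI).

Chen and Sridharan (2024) showed how to obtain a PI from optimization. If a regular Lyapunov potential certifies that gradient flow minimizes a function, then at $\beta\ge Cd$ its Gibbs measure satisfies a PI, provided that one already holds near the minimizers. They verify this local hypothesis through convexity. A main motivation for their work is posterior sampling with $n$ proportional to $d$.

The most basic empirical risk in learning theory lies outside this theory. The classification error

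$$\hat F(w)=\frac1n\sum_{i=1}^n\mathbf 1\{y_i(x_{0,i}+\langle w,x_i\rangle)\le0\}\tag{1}$$

is piecewise constant, so gradient flow does not move and there is no local convexity to use. Its expectation, however, is often smooth and easy to optimize. De Sa et al. (2022) showed that gradient flow on the population loss can certify learning by stochastic gradient descent. We ask the analogous question for sampling.

**Question 1.** *If the population risk is optimizable, does the empirical Gibbs measure satisfy a PI when $\beta$ and $n$ are proportional to $d$, even if the loss is discontinuous?*

The standard approach is to compare $\hat F$ with a regular function in sup norm, and it cannot reach this regime. Near a point where $d$ of the hyperplanes in (1) meet, all $2^d$ sign patterns occur. Hence $\beta\hat F$ oscillates by $\beta d/n$ in every neighborhood of that point. A sup-norm comparison with any continuous potential there loses a factor $e^{\beta d/n}$, which for $\beta\ge d$ is polynomial only if $n\gtrsim d^2/\log d$.

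**Convention.** We write $\operatorname{osc}u=\sup u-\inf u$. Constants $c,C>0$ may change from line to line and never depend on $d$, $n$ or $\beta$.

### 1.1 Overview of Results

**A perturbation principle.** Let $V$ be strongly convex with bounded condition number, and let $a_1,\dots,a_n$ be generic directions with $n\ge d$. Theorem 3.1 shows that for arbitrary measurable $u_i$,

$$n\max_i\operatorname{osc}u_i\le\frac{c\,d}{\log(en/d)}\quad\Longrightarrow\quad e^{-V(w)+\sum_iu_i(\langle a_i,w\rangle)}\ \text{satisfies a dimension-free PI.}$$

The theorem is deterministic and requires only a restricted isometry property of the directions. It implies that, with a Gaussian prior, every loss with values in $[0,1]$ can be sampled up to $\beta\asymp d/\log(en/d)$. Bottlenecks can appear at $\beta=Cd$ (Proposition 3.3).

**Population optimizability.** For $\beta\ge Cd$ a condition on the landscape is therefore needed. Theorem 3.4 shows that it can be placed on the population risk alone, answering Question 1 for Gaussian multi-index models:

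$$\text{optimizable population risk with a nondegenerate minimum}\quad\Longrightarrow\quad C_{\rm PI}(\mu_\beta)\le\frac{1+\varepsilon}{\beta\lambda_\star}.$$

Up to the factor $1+\varepsilon$, this is the bound one would get if $\hat F$ were globally $\lambda_\star$-strongly convex.

**Sampling.** Both results come with polynomial-time samplers that need no warm start (Corollary 3.5). The samplers evaluate the loss but never differentiate it.

**Technical approach.** We freeze the projections $\langle a_i,w\rangle$ for a sparse random set of indices, chosen with probabilities that depend on $w$. For the right probabilities, the conditional law of $w$ contains none of the rough terms. The work is to show that freezing retains most of the variance of every test function.

**Scope.** We do not prove a log-Sobolev inequality. Theorem 3.4 also requires $\beta/d$ to be at most a small power of $n/d$, so it does not cover $\beta=n$.

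### 1.2 Related Works

- **Optimization and isoperimetry.** Chen and Sridharan (2024) and Chewi and Stromme (2024) impose gradient conditions on the function being sampled. We take from the former the idea of reusing the Lyapunov potential of optimization in the method of Bakry et al. (2008).

- **Irregular posteriors.** Belloni and Chernozhukov (2009) and Tang and Yang (2022) prove polynomial mixing for nonsmooth, non-log-concave posteriors, and the former allow discontinuities. Both need the log-density to be uniformly close to a quadratic on the bulk. Zhang et al. (2017) transfer hitting-time bounds from population to empirical risks, with an application to the 0–1 loss, also by sup-norm comparison. These approaches face the obstruction described above.

- **Smooth posteriors.** Nickl and Wang (2020) and Altmeyer (2022) exploit local log-concavity, and we borrow their device of a globally convex surrogate. Chak and Zanella (2025) study MCMC for generalized linear models. McDonald and Barron (2024) write neural network posteriors as mixtures of log-concave measures.

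- **Perturbation theorems.** Holley and Stroock (1987) control a perturbation through its total oscillation. Fathi et al. (2023) and Brigati and Pedrotti (2024) use its Lipschitz constant. For spin systems, the methods of Helffer (1998), Ledoux (2001) and Bauerschmidt and Bodineau (2019) allow a rough potential at each site. Those methods use the sites as coordinates, which is impossible when $n>d$. Lemma A.2 builds on the Helffer–Ledoux computation.

- **Auxiliary variables.** Expanding a product into a sum over subsets goes back at least to Edwards and Sokal (1988). The Bernoulli variables we use are those of Firefly Monte Carlo (Maclaurin and Adams, 2014). The variance decomposition is a localization scheme in the sense of Chen and Eldan (2022), close to the field dynamics of Chen et al. (2021). We analyze it with the birth-and-death Bochner identity of Boudou et al. (2006); see also Kondratiev et al. (2013). To our knowledge, these tools have not previously been combined to remove an overcomplete rough perturbation.

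## 2 Preliminaries and Technical Background

### 2.1 Isoperimetric Inequalities

**Definition 2.1.** The Poincaré constant $C_{\rm PI}(\mu)$ is the least $C$ such that $\operatorname{Var}_\mu f\le C\int|\nabla f|^2d\mu$ for all bounded Lipschitz $f$.

We use the following standard facts (Bakry et al., 2014). Let $\rho\propto e^{-W}$ on a Euclidean space, where $W\in C^2$ has bounded Hessian and $\nabla^2W\succeq aI$ with $a>0$. Let $L=\Delta-\langle\nabla W,\nabla\rangle$. Then:

- $C_{\rm PI}(\rho)\le1/a$.
- $C_c^\infty$ is a core for $L$, and $L$ is invertible on mean-zero functions in $L^2(\rho)$.
- For $f$ in the domain of $L$,

$$\int(Lf)^2d\rho=\int\big(\|\nabla^2f\|_{\rm HS}^2+\langle\nabla f,\nabla^2W\,\nabla f\rangle\big)\,d\rho.\tag{2}$$

### 2.2 The Roles of Temperature and Sample Size

Near a nondegenerate minimum, a Gibbs sample has excess risk of order $d/\beta$. Fixing the target accuracy therefore fixes $\beta/d$. Our sample size condition $n\ge d\cdot\mathrm{poly}(\beta/d)$ is linear in the dimension and polynomial in the inverse accuracy. For the exponential mechanism the privacy parameter is $2\beta/n$, so this is a regime of high privacy.

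## 3 Connecting Population Optimizability and Sampling

### 3.1 Main Results: A Perturbation Principle

Let $A_1,\dots,A_n:\mathbb R^d\to\mathbb R^k$ be linear maps. For $S\subseteq[n]$, let $A_S$ be the map $w\mapsto(A_iw)_{i\in S}$.

**Definition 3.1.** For $2\le m\le n$, the family is *$m$-incoherent* if $\frac12I\preceq A_SA_S^\top\preceq2I$ whenever $1\le|S|\le2m$.

**Theorem 3.1 (PI under extensive bounded perturbations).** *Let $V\in C^2(\mathbb R^d)$ satisfy $0\prec\lambda I\preceq\nabla^2V\preceq\Lambda I$, and put $\kappa=\Lambda/\lambda$. Let $(A_i)$ be $m$-incoherent, and let $u_i:\mathbb R^k\to\mathbb R$ be measurable with*

$$\varepsilon:=\kappa^2\,\frac nm\,\max_i\operatorname{osc}u_i<\frac1{35}.$$

*Then $\mu\propto\exp\big(-V(w)+\sum_iu_i(A_iw)\big)$ satisfies*

$$C_{\rm PI}(\mu)\le\frac1{(1-35\varepsilon)\lambda}.$$

The bound does not depend on $k$. Since Gaussian data are incoherent, we obtain the following.

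**Corollary 3.2 (Arbitrary losses).** *There is a universal $c>0$ with the following property. Let $x_1,\dots,x_n$ be i.i.d. $\mathcal N(0,I_p)$, with $p\le n\le e^{cp}$. With probability at least $1-2e^{-cp}$, for all $k$, all $\sigma>0$, all measurable $\ell_i:\mathbb R^k\to[0,1]$ and all $0\le\beta\le cp/\log(en/p)$, the measure on $\mathbb R^{p\times k}$ with density proportional to*

$$\exp\Big(-\frac{|w|^2}{2\sigma^2}-\frac\beta n\sum_i\ell_i(w^\top x_i)\Big)\tag{3}$$

*has Poincaré constant at most $2\sigma^2$.*

**Proposition 3.3 (Optimality up to the logarithm).** *Let $k=1$, $\sigma^2=1/p$ and $n,\beta\ge Cp$. With probability at least $1-2e^{-p}$, there are losses $\ell_i:\mathbb R\to\{0,1\}$ for which (3) has Poincaré constant at least $e^{\beta/2}/8$.*

### 3.2 Main Results: Discontinuous Empirical Risks

Fix $k\ge1$ and $K\ge2$. The parameter $w$ ranges over a closed ball $D$ in $\mathbb R^{p\times k}\cong\mathbb R^d$, where $d=pk$. A sample consists of a covariate $z=(x_0,x)\in\mathbb R^k\times\mathbb R^p$ and a label $y$. Its index is

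$$s(w)=Mx_0+w^\top x\in\mathbb R^k.$$

The matrix $M$ is fixed. Taking $M=I$ normalizes a scale-invariant classifier as in (1), and $M=0$ is also allowed. Given $n$ i.i.d. samples and a regularizer $R$, define

$$\hat F(w)=\frac1n\sum_{i=1}^n\ell(s_i(w),y_i)+R(w),\qquad F=\mathbb E\hat F,\qquad\mu_\beta\propto e^{-\beta\hat F}\mathbf 1_D.$$

**Assumption 3.1 (Data).** We have $z\sim\mathcal N(0,I)$. The label has a conditional density $\mathsf P(y\mid z)$ with respect to a fixed measure, and $\log\mathsf P$ is $C^2$ in $z$ with gradient and Hessian of norm at most $K$. On $D$ we have $K^{-1}I\preceq\operatorname{Cov}s(w)\preceq KI$, and $R\in C^2$ satisfies $|\nabla R|,\|\nabla^2R\|\le K$.

**Assumption 3.2 (Loss).** The loss is Borel with values in $[0,1]$. For every $y$, every unit cube $\mathcal Q\subset\mathbb R^k$ and every $t\in(0,1]$,

$$\int_{\mathcal Q}\operatorname{osc}_{\mathbb B(s,t)}\ell(\cdot,y)\,ds\le Kt^{1/K}.$$

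The model need not be well specified. Assumption 3.2 allows jumps across hypersurfaces, and even across fractal boundaries.

**Assumption 3.3 (Population optimizability).** There are $w^\star$ and $r,\lambda_\star\in[1/K,K]$ such that $\mathbb B(w^\star,r)\subseteq D$ and $\nabla^2F\succeq\lambda_\star I$ on this ball. There is also $\Phi\in C^2$ with $|\nabla\Phi|,\|\nabla^2\Phi\|\le K$ on $D$, with nonnegative outward normal derivative on $\partial D$, and with

$$\langle\nabla\Phi,\nabla F\rangle\ge1/K\quad\text{on }D\setminus\mathbb B(w^\star,r/20).\tag{4}$$

Condition (4) is the Lyapunov condition of Chen and Sridharan, imposed away from the minimizer and adapted to gradient flow projected onto $D$. The population risk is automatically $C^2$ (Lemma B.4).

**Theorem 3.4 (PI under population optimizability).** *Suppose Assumptions 3.1–3.3 hold, and let $\varepsilon\in(0,1)$. There is $C_\star=C_\star(k,K,\varepsilon)$ such that the following holds for $n\le e^{d/C_\star}$, with probability at least $1-C_\star e^{-d/C_\star}$. For every $\beta$ with*

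$$C_\star\le\beta/d\le(n/d)^{1/C_\star},$$

*we have*

$$C_{\rm PI}(\mu_\beta)\le\frac{1+\varepsilon}{\beta\lambda_\star}.$$

### 3.3 Algorithmic Implications for Sampling

Langevin Monte Carlo cannot see the jumps of a piecewise constant potential, so we use a different chain. In the setting of Theorem 3.1, normalize $\inf u_i=0$. One step of the **freezing sampler** from $w$ is:

1. Put each $i$ into a set $S$ independently, with probability $1-e^{-u_i(A_iw)}$.
2. Draw the next point from the density proportional to $e^{-V}$ on the affine space $w+\ker A_S$.

Step 2 is a smooth, strongly log-concave problem with condition number at most $\kappa$. It can be solved to high accuracy in polynomial time (see, e.g., Altschuler and Chewi, 2024), and the total variation errors add over the steps.

**Corollary 3.5.**

1. *In Theorem 3.1, suppose $\varepsilon\le1/70$. The freezing sampler is reversible for $\mu$ and has spectral gap at least $1/2$. Started from $\nu\propto e^{-V}$, its law after $T$ steps has $\chi^2$-divergence at most $4^{-T}e^d$ from $\mu$.*

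2. *On the event of Theorem 3.4, a run of $O(1)$ projected gradient steps on a smoothed empirical risk, followed by $T$ steps of a truncated freezing sampler with $\kappa=O(1)$, produces a law whose total variation distance from $\mu_\beta$ is at most*
$$2^{-T}e^{\beta/2}+C\exp\Big(-\frac{d}{C\log(n/d)}\Big).$$
*The algorithm uses values of $\ell$, and first-order access to $R$ and to a smoothing of $\ell$ on $\mathbb R^k$. It does not use $w^\star$ or $\Phi$.*

## 4 Examples and Applications

**Example 1 (Halfspaces with the 0–1 loss).** Take $k=1$, $M=1$, $R=0$ and the risk (1). Let $y\in\{\pm1\}$ have logistic noise, so that $\mathbb E[y\mid z]=\tanh(a\,s(w^\star))$ for a fixed $a>0$. Let $D$ be a ball around the origin of fixed radius that contains $\mathbb B(w^\star,1)$. Assumptions 3.1 and 3.2 are immediate.

For Assumption 3.3, put $U=(1,w)$ and $U^\star=(1,w^\star)$. Let $\tau(w)$ be the cosine of the angle between them, and let $\mathsf T(g)=\tanh(a|U^\star|g)$. Then $F=f(\tau)$, where

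$$f(\tau)=\tfrac12-\tfrac12\mathbb E[\mathsf T(g_1)\operatorname{sign}g_2]$$

for standard Gaussians $g_1,g_2$ with correlation $\tau$. Gaussian integration by parts gives

$$f'(\tau)=-(2\pi)^{-1/2}\,\mathbb E\,\mathsf T'\big(\sqrt{1-\tau^2}\,g_1\big).$$

Hence $f'\le-c$ and $|f''|\le C$ on $[-1,1]$. Since $1-\tau^2\ge|w-w^\star|^2/(|U||U^\star|)^2$, we get

$$\langle\nabla F(w),w-w^\star\rangle=|f'(\tau)|\,(1-\tau^2)\,\frac{|U^\star|}{|U|}\ge c|w-w^\star|^2\quad\text{on }D.$$

This gives $\nabla^2F(w^\star)\succeq cI$. The formula $\nabla^2F=f'\nabla^2\tau+f''\nabla\tau\nabla\tau^\top$ shows that $\|\nabla^2F(w)-\nabla^2F(w^\star)\|\le C|w-w^\star|$. So Assumption 3.3 holds with $\Phi=\frac12|w-w^\star|^2$ and dimension-free constants.

Thus for every large fixed $\beta/d$ and every sufficiently large fixed $n/d$, the 0–1 Gibbs posterior has Poincaré constant $O(1/d)$ with high probability. It can be sampled in polynomial time to accuracy $e^{-cd}$.

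**Example 2 (Networks).** Let $w$ be the first layer of a network whose later layers are fixed. Corollary 3.2 applies for every width, depth and activation, with any loss in $[0,1]$ and adversarial labels.

For a fixed ReLU or threshold network, the classification loss is constant on the cells of a finite hyperplane arrangement, so Assumption 3.2 holds. Suppose Assumption 3.1 holds on a ball $D=\mathbb B(w^\star,r)$ around a critical point of $F$, and that $F$ is strongly convex there with dimension-free constants. Then Theorem 3.4 applies to the posterior on this basin, with $\Phi=\frac12|w-w^\star|^2$.

## 5 High-Level Proof Ideas

**Removing the roughness.** Write $e^{u_i}=1+v_i$ with $v_i\ge0$, and expand the product:

$$\mu(dw)\propto\sum_{S\subseteq[n]}\prod_{i\in S}v_i(A_iw)\,e^{-V(w)}dw.$$

This defines a joint law of $(S,w)$. Given $S$ and $A_Sw$, the product is a constant. So $w$ is distributed as $e^{-V}$ on an affine space, and it satisfies a PI with constant $1/\lambda$.

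**Keeping the variance.** The frozen data $(S,A_Sw)$ form a marked point process with mean size at most $\sup_w\sum_iu_i(A_iw)$. A Bochner identity bounds its spectral gap in terms of pairwise correlations under the *unperturbed* measure, conditioned on a sparse set of projections. A sum over pairs can be averaged over small groups of indices, and within a small group the maps $A_i$ serve as coordinates. This is how we get past $n>d$.

**Using the Lyapunov potential.** A discontinuous loss is not uniformly close to a smooth one, but it has a smooth majorant that is close on average. This suffices for the argument above and gives a PI near $w^\star$. Away from $w^\star$, we integrate by parts along the projection of $\nabla\Phi$ onto $\ker A_S$, which never differentiates a rough factor. Averaged over $S$, the projection is close to the identity, so (4) survives.

## A Proofs

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $S+i$, $S-i$ for $S\cup\{i\}$, $S\setminus\{i\}$.

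### A.1 The Freezing Inequality

Let $V$ and $(A_i)$ be as in Theorem 3.1, and let $\nu\propto e^{-V}$. Let $0\le u_i\le\bar u$ be measurable, with no smallness assumed yet. Put $v_i=e^{u_i}-1$. We also write $v_i$ for $v_i(A_iw)$, and set $v_S=\prod_{i\in S}v_i$. The symbols $\mathbb E_S$, $\operatorname{Var}_S$ and $\operatorname{Cov}_S$ refer to $\nu$ conditioned on $A_Sw$.

Define the probability measure $\bar\pi(S,dw)\propto v_S\,\nu(dw)$. It has three properties.

- The marginal of $w$ is $\mu$.
- Given $w$, the indices belong to $S$ independently, with probabilities $1-e^{-u_i(A_iw)}\le u_i(A_iw)$.
- Given $(S,A_Sw)$, the law of $w$ is $\nu(\cdot\mid A_Sw)$.

Let $\pi$ be $\bar\pi$ conditioned on $|S|\le m$. The third property also holds for $\pi$. The marginal of $w$ under $\pi$ is $\mu'\propto q\mu$, where by Markov's inequality

$$q(w):=\bar\pi(|S|\le m\mid w)\ge1-\frac1m\sum_iu_i(A_iw).\tag{5}$$

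For a bounded $v\ge0$ on $\mathbb R^k$, let $[v]$ be the least number such that

$$\int v\zeta^2d\rho\le\frac{[v]}\lambda\int|\nabla\zeta|^2d\rho\tag{6}$$

for every $\rho\propto e^{-W}$ on $\mathbb R^k$ with $W\in C^2$ and $\frac\lambda2I\preceq\nabla^2W\preceq2\Lambda I$, and every mean-zero $\zeta\in H^1(\rho)$. By Section 2.1, $[v]\le2\sup v$. Lemma B.1 gives a better bound when $v$ is small on average. Set

$$\eta=\max_i[v_i],\qquad\theta=16\kappa^2\eta\,n/m.$$

**Proposition A.1.** *If $\theta<1$, then for every bounded measurable $f$,*

$$\operatorname{Var}_{\mu'}f\le\frac{e^{\bar u}}{1-\theta}\,\mathbb E_\pi\operatorname{Var}_Sf.\tag{7}$$

*In particular, $C_{\rm PI}(\mu')\le e^{\bar u}/((1-\theta)\lambda)$.*

We first bound pairwise correlations under the smooth measure.

**Lemma A.2.** *Let $|T|<m$. For each $i\notin T$, let $h_i$ be a bounded function of $A_{T+i}w$. Then*

$$\sum_{i\ne j\notin T}\operatorname{Cov}_T(v_ih_i,v_jh_j)\le\theta\sum_{i\notin T}\mathbb E_T[v_ih_i^2].$$

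**Proof.** Fix the value of $A_Tw$, so that $\phi_i=v_ih_i$ is a function of $A_iw$.

*Step a: A small group.* Let $J$ be disjoint from $T$, with $|J|\le m$. Apply Lemma B.2 to $A_{T\cup J}$ and restrict to the slice where $A_Tw$ is fixed. This shows that the conditional law of $A_Jw$ is $\nu_J\propto e^{-W}$ on $(\mathbb R^k)^J$, with $\frac\lambda2I\preceq\nabla^2W\preceq2\Lambda I$.

Write its generator as $L=\sum_{i\in J}L_i$, where $L_i=\Delta_i-\langle\nabla_iW,\nabla_i\rangle$ acts on block $i$. Let $W_{ij}$ be the blocks of $\nabla^2W$. For $f\in C_c^\infty$ and $i\ne j$, integration by parts gives $\int\phi_iL_jf\,d\nu_J=0$ and

$$\int L_if\,L_jf\,d\nu_J=\int\big(\|\nabla_i\nabla_jf\|_{\rm HS}^2+\langle\nabla_if,W_{ij}\nabla_jf\rangle\big)d\nu_J.$$

The lower bound on $\nabla^2W$ gives

$$\sum_{i\ne j}\langle\nabla_if,W_{ij}\nabla_jf\rangle\ge-\sum_i\langle\nabla_if,(W_{ii}-\tfrac\lambda2I)\nabla_if\rangle.$$

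Therefore, with $\phi=\sum_{i\in J}\phi_i$,

$$\int\big(-2\phi Lf-(Lf)^2\big)d\nu_J\le\sum_{i\in J}\int\Big(-2\phi_iL_if-(L_if)^2+\langle\nabla_if,(W_{ii}-\tfrac\lambda2I)\nabla_if\rangle\Big)d\nu_J.\tag{8}$$

Consider the $i$-th term. Fix the other blocks, and let $\rho$ be the conditional law of block $i$. Let $\psi$ be the mean-zero solution of $-L_i\psi=\phi_i-\int\phi_id\rho$. By Cauchy–Schwarz and (6),

$$\int|\nabla\psi|^2d\rho=\int v_ih_i\psi\,d\rho\le\Big(\int v_ih_i^2d\rho\Big)^{1/2}\Big(\frac\eta\lambda\int|\nabla\psi|^2d\rho\Big)^{1/2}.$$

So $\int|\nabla\psi|^2d\rho\le\frac\eta\lambda\int v_ih_i^2d\rho$.

Write $a=\nabla_if$, $b=\nabla\psi$ and $H=W_{ii}$. Completing the square and applying (2),

$$\int\big(-2\phi_iL_if-(L_if)^2\big)d\rho=\operatorname{Var}_\rho\phi_i-\int(L_i(f-\psi))^2d\rho\le\operatorname{Var}_\rho\phi_i-\int\langle a-b,H(a-b)\rangle d\rho.$$

Pointwise,

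$$\langle a,(H-\tfrac\lambda2I)a\rangle-\langle a-b,H(a-b)\rangle\le-\tfrac\lambda2|a|^2+2\langle a,Hb\rangle\le\frac{8\Lambda^2}\lambda|b|^2.$$

Now average over the other blocks, using $\mathbb E\operatorname{Var}_\rho\phi_i\le\operatorname{Var}_T\phi_i$. The $i$-th term of (8) is at most $\operatorname{Var}_T\phi_i+8\kappa^2\eta\,\mathbb E_T[v_ih_i^2]$.

The functions $Lf$ are dense among mean-zero functions, so the supremum of the left side of (8) is $\operatorname{Var}_T\phi$. The diagonal terms cancel, leaving

$$\sum_{i\ne j\in J}\operatorname{Cov}_T(\phi_i,\phi_j)\le8\kappa^2\eta\sum_{i\in J}\mathbb E_T[v_ih_i^2].\tag{9}$$

*Step b: Averaging over groups.* Let $n'=n-|T|$. If $n'\le m$, take $J=[n]\setminus T$. Otherwise average (9) over all $J$ of size $m$. A given index appears with probability $m/n'$, and a given pair with probability $m(m-1)/(n'(n'-1))$. This proves the claim with constant $8\kappa^2\eta\,(n'-1)/(m-1)\le\theta$. ∎

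**Proof of Proposition A.1.** Write $\langle\phi\rangle_S=Z^{-1}\int\phi\,v_S\,d\nu$, with $Z$ chosen so that $\sum_{|S|\le m}\langle1\rangle_S=1$.

*Step a: A spectral gap for the frozen data.* Consider families $g=(g_S)_{|S|\le m}$ in which $g_S$ is a function of $A_Sw$, with norm $\|g\|^2=\sum_S\langle g_S^2\rangle_S$. For $|S|<m$ and $i\notin S$, put $h_{S,i}=g_{S+i}-g_S$. Define

$$\mathcal E(g)=\sum_{|S|<m}\sum_{i\notin S}\langle v_ih_{S,i}^2\rangle_S.$$

We have $\mathcal E(g)\le2(m+ne^{\bar u})\|g\|^2$. The bounded self-adjoint operator associated with $\mathcal E$ is $(\mathcal Mg)_S=X_S-Y_S$, where

$$X_S=\sum_{i\in S}h_{S-i,i},\qquad Y_S=\mathbf 1_{\{|S|<m\}}\sum_{i\notin S}\mathbb E_S[v_ih_{S,i}].$$

Its kernel consists of the constants. Indeed, by induction on $|S|$, $\mathcal E(g)=0$ forces $g_S=g_\emptyset$ almost everywhere on $\{v_S>0\}$.

Let $g$ be bounded. Let $\sum'$ run over all $|T|\le m-2$ and all ordered pairs $i\ne j$ outside $T$. Expanding and reindexing gives

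$$\begin{aligned}
\sum_S\langle X_S^2\rangle_S&=\mathcal E(g)+{\sum}'\langle v_iv_j\,h_{T+j,i}\,h_{T+i,j}\rangle_T,\\
\sum_S\langle X_SY_S\rangle_S&={\sum}'\langle v_iv_j\,h_{T,i}\,h_{T+i,j}\rangle_T,\\
\sum_S\langle Y_S^2\rangle_S&\ge{\sum}'\big\langle\mathbb E_T[v_ih_{T,i}]\,\mathbb E_T[v_jh_{T,j}]\big\rangle_T.
\end{aligned}$$

In the last line we dropped the diagonal terms and the sets of size $m-1$, whose contributions are nonnegative.

The second difference $\Delta_{ij}=h_{T+i,j}-h_{T,j}$ is symmetric in $i$ and $j$. Hence

$$h_{T+j,i}h_{T+i,j}-h_{T,i}h_{T+i,j}-h_{T,j}h_{T+j,i}=\Delta_{ij}^2-h_{T,i}h_{T,j}.$$

Symmetrize the cross term, discard $\Delta_{ij}^2$, and apply Lemma A.2:

$$\|\mathcal Mg\|^2\ge\mathcal E(g)-{\sum}'\big\langle\operatorname{Cov}_T(v_ih_{T,i},v_jh_{T,j})\big\rangle_T\ge(1-\theta)\mathcal E(g).$$

By density, $\mathcal M^2\succeq(1-\theta)\mathcal M$. So the spectrum of $\mathcal M$ avoids $(0,1-\theta)$, and

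$$\operatorname{Var}_\pi g\le\mathcal E(g)/(1-\theta).\tag{10}$$

*Step b: Decomposing the variance.* Take $g_S=\mathbb E_Sf$. For $|S|<m$, the tower property gives

$$Q_S:=\sum_{i\notin S}\mathbb E_S[v_ih_{S,i}^2]=\operatorname{Cov}_S\Big(f,\sum_{i\notin S}v_ih_{S,i}\Big).$$

By Lemma A.2 and $v_i\le e^{\bar u}-1$, the sum on the right has conditional variance at most $(\theta+e^{\bar u}-1)Q_S$. Cauchy–Schwarz then gives $Q_S\le(\theta+e^{\bar u}-1)\operatorname{Var}_Sf$. By the law of total variance and (10),

$$\operatorname{Var}_{\mu'}f=\mathbb E_\pi\operatorname{Var}_Sf+\operatorname{Var}_\pi g\le\Big(1+\frac{\theta+e^{\bar u}-1}{1-\theta}\Big)\mathbb E_\pi\operatorname{Var}_Sf.$$

This is (7). Finally, $V$ is $\lambda$-strongly convex on every affine subspace. So $\operatorname{Var}_Sf\le\lambda^{-1}\mathbb E_S|\nabla f|^2$, which gives the PI. ∎

### A.2 Proofs of Theorem 3.1, Corollary 3.2 and Proposition 3.3

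**Proof of Theorem 3.1.** Normalize $\inf u_i=0$, and take $\bar u=\varepsilon m/(\kappa^2n)\le\varepsilon$. Then $v_i\le1.02\,\bar u$, so $\theta\le33\varepsilon$. By (5), $q\ge1-\varepsilon$. Put $\bar q=\int q\,d\mu$. Since a variance is an infimum over constants, (7) gives

$$(1-\varepsilon)\operatorname{Var}_\mu f\le\bar q\operatorname{Var}_{\mu'}f\le\frac{e^\varepsilon}{1-33\varepsilon}\,\mathbb E_{\bar\pi}\operatorname{Var}_Sf.$$

Therefore

$$(1-35\varepsilon)\operatorname{Var}_\mu f\le\mathbb E_{\bar\pi}\operatorname{Var}_Sf\le\frac1\lambda\int|\nabla f|^2d\mu.\tag{11}$$

∎

**Proof of Corollary 3.2.** Take $A_iw=w^\top x_i/\sqrt p$, with $m$ as in Lemma B.3. Here $\kappa=1$, $\lambda=\sigma^{-2}$ and $\operatorname{osc}u_i\le\beta/n$. For small $c$ we have $\varepsilon\le\beta/m\le1/70$, and Theorem 3.1 applies. ∎

**Proof of Proposition 3.3.** Let $\ell_i(s)=\mathbf 1\{\big||s|-|\langle e_1,x_i\rangle|\big|>1/20\}$. The population risk is

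$$F(w)=\mathbb P\big(\min_\pm|\langle w\pm e_1,x\rangle|>1/20\big).$$

If $|w_1|\le1/2$, then $|w\pm e_1|\ge1/2$, so $F(w)\ge0.8$. If $|w-e_1|\le1/200$, then $F(w)\le0.01$.

The loss class consists of Boolean combinations of four halfspaces, so it has VC dimension $O(p)$. For $n\ge Cp$, the empirical risk is therefore uniformly within $0.1$ of $F$ with the stated probability.

The ball $\mathbb B(e_1,1/200)$ has prior mass at least $e^{-C'p}$. So the measure (3) gives the slab $\{|w_1|\le1/2\}$ mass at most $e^{-0.7\beta+0.11\beta+C'p}\le e^{-\beta/2}$. The measure is even. Testing the PI on $f=\max(-1,\min(1,2w_1))$ gives the claim. ∎

### A.3 Proof of Theorem 3.4

Write $\alpha=n/d$ and $b=\beta/d$. We may assume that the range of $\beta$ is nonempty, so that $\alpha$ is as large as we wish. Constants $c,C$ depend only on $k$ and $K$, and $C_\star$ is chosen last.

**Part 1: A smooth majorant.** Let $t=\alpha^{-1/10}$. Let $\varphi_t$ be a standard mollifier on $\mathbb R^k$, supported inside the open ball of radius $t$. Define

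$$\ell^+=\Big(\sup_{\mathbb B(\cdot,t)}\ell\Big)*\varphi_t,\qquad\ell^-=\Big(\inf_{\mathbb B(\cdot,t)}\ell\Big)*\varphi_t.$$

The envelopes are universally measurable, which suffices here. We have $0\le\ell^-\le\ell\le\ell^+\le1$ and $\ell^+-\ell^-\le\operatorname{osc}_{\mathbb B(\cdot,2t)}\ell$. All derivatives of $\ell^\pm$ up to order three are bounded by $Ct^{-3}$.

Let $G$ be $\hat F$ with $\ell$ replaced by $\ell^+$, and let $e_i(w)=(\ell^+-\ell)(s_i(w),y_i)$. By Assumption 3.2 and Lemma B.4, $\mathbb E(\ell^+-\ell^-)\le Ct^{1/K}$ on $D$. By the same lemma, the gradient and Hessian of $\mathbb EG-F$ are at most $Ct^{1/(2K)}$. By Cauchy–Schwarz, so is $\|\mathbb E[(\ell^+-\ell^-)xx^\top]\|$.

Apply Lemma B.5 to $ct^3$ times each of the following functions: $\ell^+-\ell^-$, and the first and second partial derivatives of $\ell^+$. The resulting deviations are at most $Ct^{-3}\alpha^{-1/3}=C\alpha^{-1/30}$. Thus, with $\delta=C\alpha^{-1/(30kK)}$, for every $w\in D$,

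$$|\nabla G-\nabla F|\le\delta,\quad\|\nabla^2G-\nabla^2F\|\le\delta,\quad\frac1n\sum_ie_i\le\delta,\quad\frac1n\sum_ie_ix_ix_i^\top\preceq\delta I.\tag{12}$$

In particular $|\nabla G|,\|\nabla^2G\|\le C$ on $D$.

Let $A_iw=w^\top x_i/\sqrt p$. By Lemma B.3, these maps are $m$-incoherent with $m\ge cd/\log\alpha$. We work on the intersection of these events. It has the stated probability and does not depend on $\beta$.

Define

$$u_i(a)=\frac\beta n(\ell^+-\ell)(Mx_{0,i}+\sqrt p\,a,\ y_i)\in[0,\beta/n].$$

Then $e^{-\beta\hat F}=e^{-\beta G+\sum_iu_i(A_iw)}$. Put $\gamma=C_1b^{3/2}\delta\log\alpha$, for a large constant $C_1=C_1(k,K)$. Since $C_\star\le b\le\alpha^{1/C_\star}$, we can make $\gamma$ arbitrarily small by taking $C_\star$ large. By (12), on $D$,

$$\bar u\le\gamma,\qquad\sum_iu_i(A_iw)\le\gamma m,\qquad\sum_iu_i(A_iw)A_i^\top A_i\preceq\gamma I.\tag{13}$$

**Part 2: A PI near the minimizer.** Fix any $w_0$ with $|w_0-w^\star|\le r/20$, and let $B_j=\mathbb B(w_0,jr/10)$. Then $\mathbb B(w^\star,r/20)\subseteq B_1$ and $B_9\subseteq\mathbb B(w^\star,r)$. Choose:

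- $G_1$, the affine Taylor polynomial of $G$ at $w_0$;
- a smooth radial cutoff $\chi$, equal to $1$ on $B_6$ and supported in $B_8$;
- a convex radial $C^2$ function $\Psi$ that vanishes on $B_4$, with $\nabla^2\Psi\preceq CI$ everywhere and $\nabla^2\Psi\succeq I$ outside $B_6$.

Set

$$V=\beta\big(G_1+\chi\,(G-G_1)+C_2\Psi\big).$$

The Hessian of $\chi\,(G-G_1)$ has norm at most $C$ everywhere, and it is at least $(\lambda_\star-\delta)I$ on $B_6$. So for large $C_2$ we have $\lambda I\preceq\nabla^2V\preceq\Lambda I$ on $\mathbb R^d$, with $\lambda=\beta(\lambda_\star-\delta)$ and $\Lambda=C\beta$. Moreover $V=\beta G$ on $B_4$.

A cube of side $\Lambda^{-1/2}$ in the variable $a$ corresponds to a cube of side $\sqrt{p/\Lambda}\in[cb^{-1/2},1]$ in the variable $s$. Since $v_i\le2u_i$, Lemma B.1 and Assumption 3.2 give

$$[v_i]\le C\frac\beta n\sqrt b\;t^{1/(kK)}\le C\frac\beta n\sqrt b\,\delta.$$

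Hence $\theta\le C\beta\sqrt b\,\delta/m\le\gamma$. Let $\mu'$ be the measure of Proposition A.1 for this $V$. Then

$$C_{\rm PI}(\mu')\le\frac{1+C\gamma}{\beta\lambda_\star}.\tag{14}$$

On $B_4$, the density $d\mu'/d\mu_\beta$ is a constant multiple of $q$. By (5) and (13), $1-\gamma\le q\le1$ on $D$.

**Part 3: The Lyapunov potential.** Let $\Pi_S$ be the orthogonal projection onto $\ker A_S$. Define

$$\Sigma(w)=e^{-\sum_iu_i(A_iw)}\sum_{S\subseteq[n]}v_S(w)\,\Pi_S,$$

which is the mean of $\Pi_S$ given $w$. For $|S|\le m$, incoherence gives $I-\Pi_S\preceq2\sum_{i\in S}A_i^\top A_i$. Thus on $D$,

$$0\preceq I-\Sigma\preceq2\sum_iu_iA_i^\top A_i+(1-q)I\preceq3\gamma I.\tag{15}$$

Let $\Phi_1=\Phi+c|w-w_D|^2$, where $w_D$ is the center of $D$ and $c$ is small. Its outward normal derivative is at least $2cr$, and it satisfies (4) with $3/(4K)$ in place of $1/K$. For small $\gamma$, (12) and (15) give

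$$\langle\mathbf n,\Sigma\nabla\Phi_1\rangle\ge0\ \text{ on }\partial D,\qquad\langle\nabla G,\Sigma\nabla\Phi_1\rangle\ge\frac1{2K}\ \text{ on }D\setminus B_1,\tag{16}$$

where $\mathbf n$ is the outward normal.

For every $S$ and every Lipschitz $f$,

$$\int_Dv_S\operatorname{div}\big(fe^{-\beta G}\,\Pi_S\nabla\Phi_1\big)\,dw=\int_{\partial D}v_S\,fe^{-\beta G}\langle\mathbf n,\Pi_S\nabla\Phi_1\rangle.$$

For smooth $v_i$ this is the divergence theorem, because $\Pi_S\nabla v_S=0$. The general case follows by mollifying each $v_i$ and using bounded convergence. This is valid because $A_i$ maps both volume and surface measure to absolutely continuous measures on $\mathbb R^k$.

Now let $f\ge0$ vanish on $B_1$. Sum the identity over $S$. The boundary term is nonnegative by (16), so

$$\int f\Big(\beta\langle\nabla G,\Sigma\nabla\Phi_1\rangle-\operatorname{tr}(\Sigma\nabla^2\Phi_1)\Big)d\mu_\beta\le\int\langle\nabla f,\Sigma\nabla\Phi_1\rangle\,d\mu_\beta.$$

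Outside $B_1$, the bracket is at least $\beta/(2K)-Cd\ge\beta/(4K)$. Therefore

$$\int f\,d\mu_\beta\le\frac{C_3}\beta\int|\nabla f|\,d\mu_\beta.\tag{17}$$

Applying this to $f^2$ and using Cauchy–Schwarz, we find that every Lipschitz $f$ vanishing on $B_1$ satisfies

$$\int f^2d\mu_\beta\le\frac{4C_3^2}{\beta^2}\int|\nabla f|^2d\mu_\beta.\tag{18}$$

**Part 4: Combining the two regions.** Choose smooth $\chi_0,\chi_1\ge0$ with $\chi_0^2+\chi_1^2=1$ and $|\nabla\chi_j|\le C$, such that $\chi_0=1$ on $B_2$ and $\chi_0=0$ outside $B_3$. Given $f$, subtract a constant so that $\int\chi_0f\,d\mu'=0$.

Apply (14) to $\chi_0f$, and use the comparison of densities on $B_4$. Apply (18) to $\chi_1f$. Adding the two inequalities gives

$$\frac{\beta\lambda_\star}{1+C\gamma}\int f^2d\mu_\beta\le\sum_{j=0}^1\int|\nabla(\chi_jf)|^2d\mu_\beta\le\int|\nabla f|^2d\mu_\beta+C\int f^2d\mu_\beta.$$

The cross terms vanish because $\chi_0\nabla\chi_0+\chi_1\nabla\chi_1=0$. For large $C_\star$, $\gamma$ is small and $\beta$ is large, so the last term can be absorbed. Since $\operatorname{Var}_{\mu_\beta}f\le\int f^2d\mu_\beta$, the theorem follows. ∎

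### A.4 Proof of Corollary 3.5

**Part 1.** The transition operator is the composition of two conditional expectations under $\bar\pi$, first given $(S,A_Sw)$ and then given $w$. It is therefore self-adjoint and positive semidefinite on $L^2(\mu)$, with Dirichlet form $\mathbb E_{\bar\pi}\operatorname{Var}_Sf$. By (11), its norm on mean-zero functions is at most $35\varepsilon\le1/2$. Finally, $d\nu/d\mu\le e^{n\bar u}\le e^m\le e^d$.

**Part 2.** The function $G$ has bounded Hessian and bounded oscillation on $D$. By the descent lemma, $O(1)$ steps of projected gradient descent find a point $w_0$ at which $-\nabla G(w_0)$ is within $1/(4K^2)$ of the normal cone of $D$. At this point $\langle\nabla\Phi,\nabla G\rangle\le1/(4K)$. So (4) and (12) force $|w_0-w^\star|\le r/20$.

Build $V$ around $w_0$ as in Section A.3. Run the freezing sampler from $\nu$, drawing $S$ conditionally on $|S|\le m$, which can be done by dynamic programming. This chain is reversible for $\mu'$. By (7) and the argument of Part 1, its norm on mean-zero functions is at most $1/2$. Also $d\nu/d\mu'\le e^\beta$, because $1\le\sum_{|S|\le m}v_S\le e^\beta$. After $T$ steps, the distance from $\mu'$ is thus at most $2^{-T}e^{\beta/2}$.

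It remains to compare $\mu'$ with $\mu_\beta$. Apply (17) to $e^{a\operatorname{dist}(\cdot,B_1)}-1$ with $a=\beta/(2C_3)$. This gives $\int e^{a\operatorname{dist}(\cdot,B_1)}d\mu_\beta\le2$, so $\mu_\beta(B_2^c)\le2e^{-c\beta}$.

Next, (14) applied to $\chi_0$ gives $\mu'(B_2)\,\mu'(B_3^c)\le C\mu'(B_3\setminus B_2)$. The comparison of densities on $B_4$ then yields $\mu'(B_3^c)\le Ce^{-c\beta}$.

On $B_4$, a union bound over sets of size $m$ and (13) give $1-q\le(\gamma m)^m/m!\le2^{-m}$. Hence the total variation distance between $\mu'$ and $\mu_\beta$ is at most $Ce^{-c\beta}+C2^{-m}$. ∎

## B Technical Helper Results

**Lemma B.1.** *For bounded $v\ge0$ on $\mathbb R^k$, we have $[v]\le C_kN$, where*

$$N=\sup_{\mathcal Q}\Big(\frac1{|\mathcal Q|}\int_{\mathcal Q}v^k\Big)^{1/k}$$

*and the supremum is over cubes of side $\Lambda^{-1/2}$.*

**Proof.** On a cube, $H^1$ embeds in $L^{2k/(k-1)}$, read as $L^\infty$ when $k=1$. Use Hölder's inequality, rescale, and sum over a tiling by cubes. This gives

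$$\int v\xi^2\le C_kN\int\big(\xi^2+\Lambda^{-1}|\nabla\xi|^2\big)$$

for Lebesgue measure. Take $\xi=\zeta\sqrt\rho$ with $\zeta\in C_c^\infty$. Integration by parts gives

$$\int|\nabla\xi|^2=\int\Big(|\nabla\zeta|^2+\zeta^2\big(\tfrac12\Delta W-\tfrac14|\nabla W|^2\big)\Big)d\rho\le\int\big(|\nabla\zeta|^2+k\Lambda\zeta^2\big)d\rho.$$

The resulting bound on $\int v\zeta^2d\rho$ extends to $H^1(\rho)$ by density. Conclude using $C_{\rm PI}(\rho)\le2/\lambda$. ∎

**Lemma B.2.** *If $\frac12I\preceq AA^\top\preceq2I$, then the law of $Aw$ under $\nu$ is proportional to $e^{-W}$, where $W\in C^2$ and $\frac\lambda2I\preceq\nabla^2W\preceq2\Lambda I$.*

**Proof.** Let $A^+=A^\top(AA^\top)^{-1}$. Then $e^{-W(s)}=\int_{\ker A}e^{-V(A^+s+z)}dz$, and $\frac12|s|^2\le|A^+s|^2\le2|s|^2$. By Prékopa's theorem that marginals of log-concave functions are log-concave, $W-\frac\lambda2|A^+s|^2$ is convex. Differentiating under the integral shows that $\nabla^2W$ is the conditional mean of $(A^+)^\top\nabla^2V\,A^+$ minus a covariance matrix. This gives the upper bound. ∎

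Below we use the following Gaussian estimate (see Vershynin, 2018). With probability at least $1-2e^{-\tau^2/2}$, all singular values of an $N\times N'$ standard Gaussian matrix with $N\ge N'$ lie within $\sqrt{N'}+\tau$ of $\sqrt N$.

**Lemma B.3.** *There are universal $c_1,c>0$ with the following property. Let $p\le n\le e^{cp}$ and $m=\lfloor c_1p/\log(en/p)\rfloor$. With probability at least $1-2e^{-cp}$, the maps $A_iw=w^\top x_i/\sqrt p$ are $m$-incoherent for every $k$.*

**Proof.** For small $c$, the claim is vacuous unless $p$ is large, and then $m\ge2$. The matrix $A_SA_S^\top$ is the Gram matrix of $(x_i/\sqrt p)_{i\in S}$, tensored with $I_k$. For small $c_1$ we have $\sqrt{2m}\le\sqrt p/10$, and the number of sets of size at most $2m$ is at most $(en/2m)^{2m}\le e^{p/400}$. Apply the singular value estimate with $\tau=\sqrt p/10$ and take a union bound. ∎

**Lemma B.4.** *Suppose Assumption 3.1 holds. For bounded measurable $h$, the function $F_h(w)=\mathbb Eh(s(w),y)$ is $C^2$, and on $D$,*

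$$|\nabla F_h|,\ \|\nabla^2F_h\|\le C\big(\mathbb Eh(s(w),y)^2\big)^{1/2},\qquad|F_h|\le C\sup_{y,\mathcal Q}\int_{\mathcal Q}|h(s,y)|\,ds,$$

*where $\mathcal Q$ ranges over unit cubes.*

**Proof.** Write $s(w)=U^\top z$. A unit direction in $w$ corresponds to a matrix $\Delta$ of the same shape as $U$, with $|\Delta|=1$. Put $N=U(U^\top U)^{-1}\Delta^\top$, which has rank at most $k$ and norm at most $\sqrt K$. Then $(U+\tau\Delta)^\top z=U^\top(I+\tau N)z$.

Let $J_\tau=(I+\tau N)^{-1}$. By a change of variables, the value of $F_h$ at the perturbed point is $\mathbb E[h(U^\top z,y)e^{g_\tau}]$, where

$$g_\tau=\tfrac12\big(|z|^2-|J_\tau z|^2\big)+\log\frac{\mathsf P(y\mid J_\tau z)}{\mathsf P(y\mid z)}+\log\det J_\tau.$$

Dominated convergence in this representation shows that $F_h$ is $C^2$. Let $\Pi$ project onto the span of the columns of $U$ and $\Delta$, which has dimension at most $2k$. The first two derivatives of $g_\tau$ at $\tau=0$ are bounded by $C(1+|\Pi z|^2)$. Cauchy–Schwarz gives the derivative bounds.

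For the last bound, write $z=U(U^\top U)^{-1}s+z_\perp$, with $z_\perp$ independent of $s$. The conditional density of $y$ given $s$ is then $C$-log-Lipschitz in $s$. So its supremum over $s$ in a unit cube integrates over $y$ to at most $C$. The suprema of the Gaussian density of $s$ over a tiling by unit cubes sum to at most $C$. Summing over the tiling proves the claim. ∎

**Lemma B.5.** *Suppose Assumption 3.1 holds and $\alpha=n/d\ge C$. Let $|h|\le1$, with $h(\cdot,y)$ being $1$-Lipschitz. With probability at least $1-Ce^{-d}$, for $j=0,1,2$,*

$$\sup_{w\in D,\ |e|=1}\Big|\frac1n\sum_ih(s_i(w),y_i)\langle e,x_i\rangle^j-\mathbb E\big[h(s(w),y)\langle e,x\rangle^j\big]\Big|\le C\alpha^{-1/3}.$$

**Proof.** Take a $1/\alpha$-net of $D$, of size at most $(C\alpha)^d$. For fixed $w$, the supremum over $e$ is at most twice the maximum over a $1/4$-net of the sphere, of size at most $9^p$. The summands have bounded subexponential norm. By Bernstein's inequality and a union bound, the deviation on the nets is at most $C\sqrt{\log\alpha/\alpha}$.

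The singular value estimate and a union bound give, with the required probability,

$$\sum_{i=1}^nx_ix_i^\top\preceq9nI,\qquad\sum_{i\in J}x_ix_i^\top\preceq Cd\log\alpha\cdot I\quad\text{for all }|J|\le d.$$

If $|w-w'|\le1/\alpha$, the first bound shows that at most $d$ indices have $|s_i(w)-s_i(w')|>3\alpha^{-1/2}$. By the second bound, these indices change the empirical average by at most $C\log\alpha/\alpha$. The other indices change it by at most $C\alpha^{-1/2}$. The expectation changes by at most $C/\alpha$. ∎
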